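# Distance to Exchangeability of Ordered Stick-Breaking Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordered stick-breaking process (OSBP) has a closed-form prediction rule for every choice of Beta sticks. By a theorem of Pitman, it is exchangeable only when it is a Pitman–Yor process (PYP). This paper determines how far from exchangeable it is. For non-degenerate parameters, its total variation distance to the set of all exchangeable partitions, over the whole infinite data sequence, is of order $\min(1,\sqrt{\mathcal E})$ for an explicit *bending energy* $\mathcal E$. If $\mathcal E$ is finite, the OSBP and the ordinary stick-breaking prior are mutually absolutely continuous. Otherwise a single test separates the OSBP from every exchangeable prior.

It follows that Pitman's theorem is unstable. For every $1<p<4$ there are OSBPs arbitrarily close to exchangeable that produce order $(\log n)^p$ clusters, and are therefore singular to every Gibbs-type prior. The exponent 4 is sharp: an OSBP of finite energy either has $o(\log^4 n)$ clusters or is equivalent to a PYP.

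## 1. Introduction

Bayesian nonparametric clustering relies on two properties of a prior. Exchangeability makes inference independent of the order of the data. An explicit predictive probability function (PPF) makes sequential and truncation-free inference simple. The stick-breaking process (SBP) of Ishwaran & James (2001) is exchangeable and flexible, but in general its PPF has no simple form.

Das, Bansal & Bhattacharyya (2015) keep the SBP weights and assign them to clusters in order of appearance. The resulting OSBP always has a closed-form PPF, at the cost of exchangeability. They give two indications that this cost is small. The sampling distribution converges to that of an SBP, and reordering the mini-batches has little effect in their experiments.

The actual cost is a property of the law of the whole sequence. Pitman (1996) showed that it is zero only for the PYP. That leaves open how large it is for other parameters, whether it stays bounded as data accumulate, and whether a nearly exchangeable OSBP must be nearly a PYP.

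**Contributions.** We answer these three questions when the first Beta parameter is bounded and both parameters are bounded away from zero. Theorem 1 gives the distance to exchangeability up to constants, together with a dichotomy between equivalence and singularity. Theorem 2 gives an infinite-dimensional family of exchangeable SBPs whose PPFs agree with a simple restaurant rule, up to an error that is summable over all time. Theorem 3 shows that this error can be arbitrarily small for priors singular to every PYP. Theorem 4 locates the growth rate, $\log^4 n$, at which Pitman's rigidity returns.

**Structure of the paper.** Section 2 defines the energy and states the dichotomy. Section 3 treats nearly exchangeable priors. Related work and examples follow in Sections 4 and 5. Complete proofs are in the supplementary material, §S.1–§S.4.

**Notation.** TV is total variation distance and KL is relative entropy. Two laws are *equivalent* if they are mutually absolutely continuous. $K_n$ is the number of clusters among the first $n$ items, and $\psi$ is the digamma function. We write $\nabla\beta_j=\beta_j-\beta_{j-1}$ and $\nabla^2\beta_j=\beta_{j+1}-2\beta_j+\beta_{j-1}$. Positive constants $c,C$ depend only on the number $A$ in (3) and may change between occurrences. $X\asymp Y$ means $cY\le X\le CY$.

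## 2. Distance to exchangeability: Ordered sticks and their bending energy

### 2.1. Preliminaries

**Stick-breaking process.** Let $v_j\sim\mathrm{Beta}(a_j,b_j)$, $j\ge1$, be independent, and put
$$T_0=1,\qquad T_j=\prod_{l\le j}(1-v_l),\qquad \rho_j=v_jT_{j-1}.$$
In the SBP each item independently picks atom $j$ with probability $\rho_j$. Any leftover mass produces singletons. Let $P^\circ$ be the law of the resulting exchangeable partition of $\mathbb N$.

**Ordered stick-breaking process.** Given the weights, and with $k$ clusters present, the next item joins cluster $j\le k$ with probability $\rho_j$ and opens cluster $k+1$ with probability $T_k$. Let $P$ be the law of this partition. If the cluster sizes are $g_j$ and $h_j=\sum_{l>j}g_l$, the probability of joining cluster $j$ is (Das et al., 2015, Theorem 3)
$$\pi_j=\frac{a_j+g_j-1}{a_j+b_j+g_j+h_j-1}\prod_{l<j}\frac{b_l+h_l}{a_l+b_l+g_l+h_l-1}.\tag{1}$$

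**Exchangeable partitions.** We use the following facts (Kingman, 1978; Pitman, 1995). The clusters of an exchangeable partition have limiting frequencies. If these sum to less than one, there are clusters of frequency zero. If they sum to one, they appear in *size-biased order*: give each an independent exponential clock with rate equal to its frequency, and sort by the clocks. Thus, given distinct ranked frequencies, the first $k$ to appear are $\rho_1,\dots,\rho_k$ with probability
$$\prod_{j\le k}\rho_j/T_{j-1}.\tag{2}$$
Given the frequencies in order of appearance, the partition follows the OSBP sampling scheme.

Distances between these partition laws can therefore be computed on the weight sequences. When the weights sum to one, $P^\circ$ is the size-biased reordering of $P$.

**Pitman's theorem (1996).** Suppose the sticks are independent and the weights are positive and sum to one. Then $P$ is exchangeable if and only if $v_j\sim\mathrm{Beta}(1-\sigma,\theta+j\sigma)$ for some $0\le\sigma<1$ and $\theta>-\sigma$. This is the PYP.

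### 2.2. Bending energy

Put $\sigma_j=1-a_j$ and $b_0=a_1+b_1-1$. We assume that, for some $A\ge1$,
$$1/A\le a_j\le A\quad(j\ge1),\qquad b_j\ge1/A\quad(j\ge0).\tag{3}$$
No smoothness or growth condition is imposed. For a real sequence $\beta=(\beta_j)_{j\ge0}$, define
$$F(\beta)=\sum_{j\ge1}\Big[(\sigma_j-\nabla\beta_j)^2+\Big(1-\frac{\beta_j}{b_j}\Big)^2+b_j^2(\nabla^2\beta_j)^2\Big],\qquad \mathcal E=\inf_\beta F(\beta).\tag{4}$$

The first two terms compare the $j$th stick with $\mathrm{Beta}(1-\nabla\beta_j,\beta_j)$. The third measures how much $\beta$ bends, and the PYP corresponds to affine $\beta$. The weight $b_j^2$ appears because size-biased reordering moves the $j$th atom by about $b_j$ places.

### 2.3. The dichotomy

**Theorem 1.** *Assume (3).*

*(i) If $\mathcal E<\infty$, then $P$ and $P^\circ$ are equivalent.*

*(ii) If $\mathcal E=\infty$, there is an event that has probability one under $P$ and probability zero under every exchangeable law.*

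*(iii) In all cases,*
$$c\min(1,\sqrt{\mathcal E})\le\inf_{Q\ \mathrm{exchangeable}}\mathrm{TV}(P,Q)\le\mathrm{TV}(P,P^\circ)\le C\min(1,\sqrt{\mathcal E}).$$

*Proof.* Given in §S.2 and §S.3. □

Changing finitely many Beta sticks affects neither the null sets of $P$ nor the finiteness of $\mathcal E$. Parts (i) and (ii) therefore do not need the condition on $b_0$.

The distance in (iii) controls inference uniformly in the sample size.

**Corollary 1.** *Suppose the weights sum to one, and let $d=\mathrm{TV}(P,P^\circ)$. The supremum of $\mathrm{TV}(P,\pi P)$ over finite permutations $\pi$ of the items lies between $d$ and $2d$. In any mixture model, and for any sample size, the OSBP and SBP posteriors on partitions are within $2d$ in expected total variation.*

*Proof.* Given in §S.4. □

## 3. Nearly exchangeable priors with closed-form PPFs

### 3.1. A restaurant with one discount per table

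If $a_j=1-\nabla b_j$, the product in (1) telescopes. After $n$ items in $k$ clusters,
$$\pi_j=\frac{g_j-\sigma_j}{n+b_0},\qquad \pi_{\rm new}=\frac{b_0+\sigma_1+\dots+\sigma_k}{n+b_0}.\tag{5}$$

**Theorem 2.** *Suppose $b_j\ge1/A$ for $j\ge0$, and $a_j=1-\nabla b_j\in[1/A,\,1+1/(4A)]$ for $j\ge1$. Then*
$$\mathrm{KL}(P\,\|\,P^\circ)\le C\sum_{j\ge1}b_j^2(\nabla^2b_j)^2.$$

*Proof.* Given in §S.1. □

By the chain rule, the left side is the expected relative entropy between rule (5) and the exact PPF of the SBP, summed over all $n$.

### 3.2. Pitman's theorem is unstable

**Theorem 3.** *Let $1<p<4$, $\theta>0$ and $M\ge\max(1,2\theta)$. Take $b_j=\theta(1+j/M)^{1-1/p}$ and $a_j=1-\nabla b_j$. Then $\mathrm{KL}(P\|P^\circ)\le C_{p,\theta}M^{-3}$, and under both laws*
$$\frac{K_n}{(\log n)^p}\to M^{1-p}(\theta/p)^p\quad\text{a.s.}$$
*In particular, both laws are singular to every Gibbs-type partition, including every PYP.*

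*Proof.* Given in §S.4. □

Independent sticks can thus come arbitrarily close to exchangeability while remaining at distance one from the Pitman–Yor family.

### 3.3. A gap in the growth rates

**Theorem 4.** *Assume (3), and suppose some exchangeable law is not singular to $P$. Then exactly one of the following holds.*

*(a) $b_j=o(j^{3/4})$, and $K_n=o(\log^4n)$ a.s.*

*(b) $b_j/j\to\sigma\in(0,1)$, and $P$ is equivalent to a PYP with discount $\sigma$.*

*Proof.* Given in §S.4. □

By Theorem 3, the exponent 4 cannot be lowered.

## 4. Related work

The closest result is the characterization of Pitman (1996), which extends that of McCloskey (1965) for identically distributed sticks. Under (3), it is the case $\mathcal E=0$ of Theorem 1. Gil-Leyva et al. (2026) extend the exact characterization to Markov sticks under regularity conditions. Pitman & Yakubovich (2017) show that a stationary partially exchangeable partition is exchangeable, and Gnedin (2026) studies related symmetries. Gnedin & Pitman (2006) and Lee et al. (2013) classify exchangeable prediction rules of particular forms. All of these results concern exact symmetry.

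Non-exchangeable clustering priors have been tested empirically for sensitivity to order (Wallach et al., 2010; Das et al., 2015). Exchangeable priors with polylogarithmically many clusters are also known (De Blasi et al., 2022). What Theorem 3 adds is a restaurant rule that is accurate over the infinite horizon.

The proofs use the theorem of Kakutani (1948) on product measures and the entropy method (Boucheron et al., 2013). The beta–gamma representation in §S.1 adapts a classical one for the PYP (see Pitman, 2006). Exchanging two adjacent atoms is the computation behind Pitman's theorem. The lower bound here needs many simultaneous exchanges of distant atoms.

## 5. Examples

### 5.1. Standard families

| Sticks | $P$ is equivalent to an exchangeable law if and only if |
|---|---|
| $\mathrm{Beta}(a,b)$ | $a=1$ |
| $\mathrm{Beta}(a,\theta+\kappa j)$, $\kappa>0$ | $a+\kappa=1$ |
| $\mathrm{Beta}(1,j^\gamma)$, $\gamma>0$ | $\gamma<1/2$ |
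| $\mathrm{Beta}(1-\nabla b_j,b_j)$, $b_j=(1+j)^\gamma$, $0<\gamma<1$ | $\gamma<3/4$ |

Sufficiency follows by taking $\beta=b$ in (4). Conversely, $F(\beta)<\infty$ forces $\sum_{l\le j}\sigma_l=(1+o(1))b_j+o(\sqrt j)$. This gives necessity in the first three rows, and Theorem 4 gives it in the last.

### 5.2. Discussion

Theorem 1 is consistent with the convergence result of Das et al., which concerns a single draw given the weights. The evidence against exchangeability lies in the order in which new clusters arrive.

Their experiments use $a_j=\mu\nu_j$ and $b_j=(1-\mu)\nu_j$ with $\nu_j\to0$. This falls outside (3), but can be settled directly. The sticks converge in law to Bernoulli$(\mu)$. So for small $\epsilon$, the event
$$v_{2m-1}\le\epsilon,\qquad(1-v_{2m-1})v_{2m}\ge1-\epsilon$$
occurs for a limiting fraction $\mu(1-\mu)$ of the indices $m$. Under an exchangeable law, (2) shows that these events are independent given the unordered pairs of weights, each with probability at most $2\epsilon$. This prior is therefore singular to every exchangeable law.

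## 6. Conclusion

Under (3), one quadratic functional of the parameters measures what an OSBP gives up for its closed-form PPF. Exact exchangeability leaves only the PYP. Any positive tolerance admits cluster growth $(\log n)^p$ for all $1<p<4$, while from $\log^4n$ upward only laws equivalent to a PYP remain. We have not obtained a criterion for sticks that are not Beta, or for general degenerate parameters.

---

# Supplementary material

## S.1. Proof of Theorem 2

Since $b_j\le b_0+j$, we have $\sum_j\mathbb Ev_j=\infty$. Hence $T_j\to0$ a.s.

**Step 1: a birth process.** Take $\tau_0\sim\mathrm{Gamma}(b_0)$ and standard exponentials $e_j$, all independent of each other and of the sticks. Put $\tau_j=\tau_{j-1}+e_j/T_{j-1}$.

Suppose $\tau_{j-1}T_{j-1}\sim\mathrm{Gamma}(b_{j-1})$. Then $\tau_jT_{j-1}\sim\mathrm{Gamma}(b_{j-1}+1)$, independently of $\tau_{j-1}/\tau_j\sim\mathrm{Beta}(b_{j-1},1)$. Since $b_{j-1}+1=a_j+b_j$, the stick $v_j$ splits $\tau_jT_{j-1}$ into independent variables
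$$G_j:=\tau_j\rho_j\sim\mathrm{Gamma}(a_j),\qquad \tau_jT_j\sim\mathrm{Gamma}(b_j).$$
Put $u_j=\tau_j/\tau_0$ and $x_j=\tau_0\rho_j=G_j/u_j$. By induction, the $G_j$ and the increments $\log(u_{j+1}/u_j)$ are all independent, the latter being exponential with rates $b_j$. Also $u_j/j\to\infty$, because $T_j\to0$. We call $u_j$ the clock of the atom $x_j$.

**Step 2: a finite horizon.** Fix $h>0$ and let $k=\#\{j\ge1:u_j\le1+h\}$. For each value of $k$, the density of $(u_1,\dots,u_k)$ on $1<u_1<\dots<u_k\le1+h$ is proportional to
$$\prod_{j\le k}u_j^{b_j-b_{j-1}-1}=\prod_{j\le k}u_j^{-a_j}.$$
So the joint density of $(x_j,u_j)_{j\le k}$ is proportional to $\prod_{j\le k}x_j^{a_j-1}e^{-x_ju_j}$. By memorylessness, the later pairs depend on these only through $k$.

Condition on $k$, on the unordered set $\{x_1,\dots,x_k\}$, and on the later pairs. Let $\nu$ be the product law under which atom $x$ has clock $1+\mathrm{Exp}(x)$, conditioned to be at most $1+h$. The true conditional law of the clocks is $f\nu$, where
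$$f\propto e^H,\qquad H=\sum_{j\le k}a_j\log x_j,$$
and the atoms are numbered in the order of their clocks. Let $Q_h$ be the law obtained by replacing $f\nu$ with $\nu$.

Entropy is subadditive under product measures: $\mathrm{Ent}_\nu f\le\sum_j\mathbb E_\nu\mathrm{Ent}_jf$, where $\mathrm{Ent}_j$ integrates over one coordinate (Boucheron et al., 2013, Chapter 4). Let $f'$ be the value of $f$ after that coordinate is resampled. Jensen's inequality gives
$$\mathrm{Ent}_jf\le\mathrm{Cov}_j(f,\log f)=\mathbb E_j\big[(f-f')\log(f/f')\,\mathbb I[f>f']\big]\le\mathbb E_j\big[f\log^2(f/f')\big].$$
Therefore
$$\mathrm{KL}(P\|Q_h)\le\mathbb E_P\sum_{j\le k}(H-H^{(j)})^2,\tag{6}$$
where $H^{(j)}$ is the value of $H$ after the clock of $x_j$ is redrawn from $\nu$.

**Step 3: the effect of one clock.** Let $\chi_{jl}$ indicate that $j,l\le k$ and that the redrawn atom $x_j$ passes $x_l$. Put $w_l=|a_l-a_{l-1}|+|a_{l+1}-a_l|$, with $a_0:=a_1$. Writing the move as a sequence of adjacent transpositions gives
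$$|H-H^{(j)}|\le\sum_{l\ne j}\chi_{jl}\,w_l\,|\log(x_l/x_j)|.$$
Let $d_{jl}$ be the sum of $1/b_m$ over $\min(j,l)\le m<\max(j,l)$. We claim that
$$q_{jl}:=\mathbb E\big[\chi_{jl}\log^2(x_l/x_j)\big]\le C\,\frac{b_l}{b_j}\,e^{-cd_{jl}}.\tag{7}$$
Write $L=|\log(u_l/u_j)|$ and $\gamma=1/(2A)$.

*Case $l<j$.* Since $u_j\le1+h$, the conditional probability of passing is at most
$$\frac{1-e^{-x_j(u_l-1)}}{1-e^{-x_j(u_j-1)}}\le(1+G_j)e^{-L}.$$
Here we used $z/(1+z)\le1-e^{-z}\le z$. By independence of $G_j$, $G_l$ and $L$,
$$q_{jl}\le C\,\mathbb E\big[(1+L^2)e^{-L}\big]\le C\,\mathbb Ee^{-(1-\gamma)L}=C\,\frac{b_l}{b_j}\prod_{m=l}^{j-1}\frac{b_{m+1}}{b_m+1-\gamma}.$$
Since $b_{m+1}\le b_m+1-2\gamma$, each factor is at most $e^{-c/b_m}$.

*Case $l>j$.* The conditional probability of passing is at most $\exp(-G_j(e^L-1))$. Substituting $G_je^L$ as the variable in the gamma integral gives
$$q_{jl}\le\mathbb Ee^{-a_jL}\cdot\mathbb E\log^2(G_l/G_j)\le C\,\mathbb Ee^{-2\gamma L}=C\,\frac{b_l}{b_j}\prod_{m=j}^{l-1}\frac{b_m^2}{b_{m+1}(b_m+2\gamma)}.$$
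Since $b_{m+1}\ge b_m-\gamma/2$ and $b_m\ge2\gamma$, each factor is at most $(1+\gamma/b_m)^{-1}\le e^{-c/b_m}$. This proves (7).

The steps $1/b_m$ are at most $A$, so comparison with an integral gives
$$\sum_l\frac1{b_l(1+d_{jl})^2}\le C,\qquad \sum_j\frac{(1+d_{jl})^2e^{-cd_{jl}}}{b_j}\le C.$$
Apply Cauchy–Schwarz with the first bound, and then use (7) and the second. From (6),
$$\mathrm{KL}(P\|Q_h)\le C\sum_lb_lw_l^2\sum_{j\ne l}(1+d_{jl})^2q_{jl}\le C\sum_lb_l^2w_l^2\le C\sum_lb_l^2(\nabla^2b_l)^2.$$
The last step uses $a_{l+1}-a_l=-\nabla^2b_l$ and $b_l\asymp b_{l-1}$.

**Step 4: removing the horizon.** Give every atom $x$ an independent variable $\omega(x)\sim\mathrm{Exp}(x)$. Sorting by $\omega$ and normalizing yields $P^\circ$. The clocks $1+(\omega\bmod h)$, given to the first $k$ atoms, have law $\nu$. For $r<h$,
$$\Pr(\omega>h,\ \omega\bmod h\le r)\le\frac{xr}{e^{xh}-1}\le\frac rh.$$
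As $h\to\infty$ we have $k\to\infty$ and $k/h\to0$. Only finitely many atoms have $\omega\le r$. So for each fixed $m$, the first $m$ atoms of the two orderings agree with probability tending to one.

Relative entropy is lower semicontinuous, and it is the supremum of its values on finite-dimensional marginals. The bound therefore passes to $P^\circ$. □

## S.2. Proof of Theorem 1(i) and the upper bound in (iii)

**Lemma 1.** *Suppose $\beta_j\ge1/(2A)$ for $j\ge i-1$. Put $\kappa_j=\nabla\beta_j$ and $W_i=\sum_{j\ge i}\beta_j^2(\nabla^2\beta_j)^2$.*

*(a) If $W_i$ is below a sufficiently small constant $c$, then $\kappa_i\ge-1/(8A)$.*

*(b) If $\kappa_i>0$ and $\kappa_i^3\beta_i\ge12W_i$, then $\kappa_j\ge\kappa_i/2$ for all $j\ge i$.*

*Proof.* By Cauchy–Schwarz, for $m>i$,
$$(\kappa_m-\kappa_i)^2\le W_i\sum_{j=i}^{m-1}\beta_j^{-2}.\tag{8}$$

(a) Suppose $\kappa_i<-1/(8A)$. Since $\beta$ stays positive, there is a first $m>i$ with $\kappa_m>-1/(16A)$. For $i\le j<m$ we have $\beta_j\ge1/(2A)+(m-1-j)/(16A)$. The sum in (8) is then at most $C$, which forces $W_i\ge c$.

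(b) Suppose the claim holds for $i\le j<m$. Then $\beta_j\ge\beta_i+(j-i)\kappa_i/2$ on this range. Since $\kappa_i\le\beta_i$, the sum in (8) is at most $3/(\kappa_i\beta_i)$. Thus $|\kappa_m-\kappa_i|\le\kappa_i/2$, which completes the induction. □

The Fisher information of $\mathrm{Beta}(a,b)$ has diagonal entries $\psi'(a)-\psi'(a+b)$ and $\psi'(b)-\psi'(a+b)$. In the range below these are at most $C$ and $C/b^2$. Hence
$$\mathrm{KL}\big(\mathrm{Beta}(a,b)\,\|\,\mathrm{Beta}(a',b')\big)\le C\big[(a-a')^2+(1-b'/b)^2\big]\tag{9}$$
whenever $a,a'\in[1/(2A),2A]$, $b\ge1/(2A)$ and $b'/b\in[1/2,2]$. By Kakutani's theorem, product measures with equivalent factors and summable relative entropies are equivalent.

**Smoothing.** Suppose $F(\beta)<\infty$, and let $c_1$ be a small constant. If $F(\beta)\le c_1$, set $J=0$. Otherwise choose $J\ge1$ so that the terms of (4) with $j\ge J$ sum to at most $c_1$. Then
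$$\beta_j/b_j\in[1/2,2]\quad(j\ge J),\qquad 1-\nabla\beta_j\in\Big[\frac1{2A},\,1+\frac1{8A}\Big]\quad(j>J).$$
The last upper bound is Lemma 1(a). For $j=J=0$ we use
$$|\beta_0-b_0|\le|\beta_1-b_1|+|\sigma_1-\nabla\beta_1|\le\sqrt{c_1}\,(b_0+2).$$

Redefine $\beta_j=\beta_J$ for $j<J$, and let $P_*$ be the OSBP with sticks $\mathrm{Beta}(1-\nabla\beta_j,\beta_j)$. By (9), $P$ and $P_*$ are equivalent. Their size-biased reorderings $P^\circ$ and $P_*^\circ$ are then equivalent too. Theorem 2, with $2A$ in place of $A$, gives $P_*\ll P_*^\circ$. Hence $P\ll P^\circ$.

If $J=0$, then (9), Theorem 2 and Pinsker's inequality give
$$\mathrm{TV}(P,P^\circ)\le2\,\mathrm{TV}(P,P_*)+\mathrm{TV}(P_*,P_*^\circ)\le C\sqrt{F(\beta)}.$$
This proves the upper bound in (iii) when $\mathcal E<c_1$. For larger $\mathcal E$ it is trivial.

**The reverse absolute continuity.** Permuting the first $k$ weights leaves the later sticks unchanged, and $(\rho_1,\dots,\rho_k)$ has a positive density. So every $P$-null set lies in a $P$-null set $B$ that is invariant under finite permutations of the weights.

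Under $P^\circ$, given the ranked weights, the order is produced by independent clocks. Changing finitely many clocks causes only a finite permutation. By Kolmogorov's zero–one law, $B$ has conditional probability 0 or 1.

Let $U$ be the event, determined by the ranked weights, on which this probability is 1. Then $P^\circ(U\setminus B)=0$, so $P(U\setminus B)=0$ and hence $P(U)=0$. The ranked weights have the same law under $P$ and $P^\circ$. Therefore $P^\circ(B)=P^\circ(U)=0$. □

## S.3. Proof of Theorem 1(ii) and the lower bound in (iii)

The event $\sum_j\rho_j<1$ has probability 0 or 1. If it has probability 1, then under $P$ all frequencies are positive and their sum is below one. No exchangeable law allows this, so both claims hold.

Otherwise $P$ is carried by the permutation-invariant event that there are infinitely many clusters, with distinct positive frequencies summing to one. Conditioning an exchangeable $Q$ on this event cannot increase $\mathrm{TV}(P,Q)$. We may therefore consider only exchangeable laws $Q$ carried by it.

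### S.3.1. Swaps within a block

Put $\theta_j=b_j-\sum_{l\le j}\sigma_l$. A *block* $I$ is an interval of $N\ge2$ indices, which we relabel $1,\dots,N$. Let $y_j$ be its weights divided by the mass remaining before the block, and put $t_j=1-y_1-\dots-y_j$. These depend only on the sticks in $I$. Changing variables from the sticks shows that the $P$-density of $y$ is a symmetric function times
$$e^{H_I(y)}\prod_{j<N}t_j^{-1},\qquad H_I(y)=\sum_{j\le N}a_j\log y_j+\sum_{j<N}(\theta_j-\theta_{j+1})\log t_j.$$

Under $Q$, condition on the unordered values of $y$ in finitely many disjoint blocks. By (2), their orders are independent, with probabilities proportional to $\prod_{j<N}t_j^{-1}$.

Under both laws, adjoin conditionally independent variables $z_j\sim\mathrm{Exp}(t_j)$ for $j<N$. This leaves total variation unchanged. Put $r_j=\sum_{j\le l<N}z_l$. Given $z$ as well, the $Q$-probability of an order is proportional to $\exp(-\sum_jz_jt_j)$, and hence to $\exp(\sum_jy_jr_j)$.

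Now fix a matching of the positions in $I$ and a symmetric set $\Gamma\subseteq\mathbb R^2$. Call a matched pair *free* if its two values lie in $\Gamma$. Let $\mathcal G_I$ record $z$, the unordered values of each free pair, and the values at all other positions. What remains unknown is a vector $\xi$ with one bit for each free pair. Given $\mathcal G_I$:

- Under every $Q$, $\xi$ has the same product law $\nu_I$. The log-odds of the pair $(i,j)$ are at most $r_1|y_i-y_j|$ in absolute value.
- Under $P$, $\xi$ has law $f_I\nu_I$ with $f_I\propto e^{H_I}$.

The vectors $\xi$ of disjoint blocks are conditionally independent under $Q$. Under $P$, disjoint blocks are independent.

Draw $\mathcal G_I$ from $P$, draw $\xi,\xi'$ independently from $\nu_I$, and set $\Delta_I=H_I(\xi)-H_I(\xi')$. We say that $I$ has *spread* $d$ if some matching and some $\Gamma$ give
$$\Pr(|\Delta_I|\ge c_0d)\ge c_0.$$
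The constant $c_0>0$ depends only on $A$ and is fixed by Lemma 3.

**Lemma 2.** *Suppose disjoint blocks have spreads $d_m$. Then $\mathrm{TV}(P,Q)\ge c\min\{1,(\sum_md_m^2)^{1/2}\}$ for every exchangeable $Q$. If $\sum_md_m^2=\infty$, the conclusion of Theorem 1(ii) holds.*

*Proof.* Take the first $M$ blocks and put $\Lambda_M=\prod_{m\le M}f_{I_m}$. Let $P'$ be obtained from $P$ by redrawing their bits from the laws $\nu_{I_m}$. This operation preserves $Q$, so
$$2\,\mathrm{TV}(P,Q)\ge\mathrm{TV}(P,P')=\tfrac12\mathbb E_{P'}|\Lambda_M-1|\ge c\,\mathbb E\min\Big(1,\Big|\sum_{m\le M}\Delta_{I_m}\Big|\Big).$$
The last step applies $|x-1|\ge c\min(1,|\log x|)$ to two conditionally independent draws.

The variable $\sum_md_m^2\,\mathbb I[|\Delta_{I_m}|\ge c_0d_m]$ has mean at least $c_0$ times its upper bound $\sum_md_m^2$. So $\sum_m\Delta_{I_m}^2\ge c\sum_md_m^2$ with probability at least $c$. Given their absolute values, the $\Delta_{I_m}$ have independent fair signs. The Paley–Zygmund inequality then gives the first claim for $M$ blocks, and we let $M$ increase.

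For the second claim,
$$\mathbb E_Pf_I^{-1/2}=1-\tfrac12\mathbb E_{P'}(\sqrt{f_I}-1)^2\le1-c\,\mathbb E\min(1,\Delta_I^2).$$
Thus $\Lambda_M^{-1/2}$ is a nonnegative $P$-supermartingale whose mean tends to zero, and $\Lambda_M\to\infty$ a.s. under $P$. Under any $Q$ we have $\mathbb E_Q\Lambda_M=1$, so this event is null by Fatou's lemma. To remove the auxiliary variables, take the set of weight sequences for which it has conditional probability one. □

### S.3.2. The local estimate

For a block $I$, let $b$ be the value of $b_j$ at its first index, and put $\lambda=5(1+b)$. With bars denoting averages over $I$, define
$$\eta_j=(\theta_j-\bar\theta)/\lambda,\qquad D_I=\sum_{j\in I}\big[(a_j-\bar a)^2+\eta_j^2\big].$$

**Lemma 3.** *There are $R\ge2$, $\epsilon\in(0,1/(4A)]$ and $c_0>0$, depending only on $A$, with the following properties.*

*(a) If $b_{j+1}/b_j\notin[1/R,R]$, the block $\{j,j+1\}$ has spread 1.*

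*(b) If $b_j/b\in[1/(2R),2R]$ throughout $I$ and $N\le\max(2,\epsilon b)$, then $I$ has spread $\sqrt{D_I}$.*

*Proof.* Exchanging the values $y_i,y_j$ at positions $i<j$ changes $H_I$ by
$$(a_i-a_j)\log\frac{y_j}{y_i}+\sum_{l=i}^{j-1}(\theta_l-\theta_{l+1})\log\Big(1+\frac{y_i-y_j}{t_l}\Big).\tag{10}$$
We also use the following consequence of (3). The density of $(1+b_j)v_j$ is uniformly bounded below on any fixed compact subset of $(0,\infty)$, wherever $v_j\le2/3$.

**(a)** Take $\Gamma=\mathbb R^2$. Let $b_-\le b_+$ be the two parameters and put $s=b_+/b_-$. With probability at least $c$, both $(1+b_1)y_1$ and $(1+b_2)y_2$ lie in $[1/5,2/5]$, and $z_1\le1$.

On this event, for large $s$, we have $|y_1-y_2|\ge c/b_-$ and $|\theta_1-\theta_2|\ge b_+/2$. So (10) has absolute value at least $cs-C\log(4s)$, which exceeds 1 when $R$ is large. The log-odds are at most 1, so $\xi\ne\xi'$ with probability at least $c$.

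**(b), when $N\le\epsilon b$.** In this part the constants do not depend on $\epsilon$, which is chosen last. Take $\Gamma=[1/\lambda,2/\lambda]^2$. Averaging over uniformly random maximal matchings shows that some matching satisfies
$$D':=\sum_{(i,j)\ \mathrm{matched}}\big[(a_i-a_j)^2+(\eta_i-\eta_j)^2\big]\ge D_I.$$
For a free pair $p=(i,j)$, define the main term
$$m_p=(a_i-a_j)\log(y_j/y_i)+(\eta_i-\eta_j)\lambda(y_i-y_j),$$
and let $S=\sum_{p\ \mathrm{free}}m_p^2$. Always $S\le CD'$.

The vector $(\lambda y_i,\lambda y_j)$ has density at least $c$ on $[1,2]^2$. To see this, condition on the other sticks of the block. For small $\epsilon$, the product of their factors $1-v_l$ exceeds $1/2$ with probability at least $1/2$, and the density bound for $v_i,v_j$ then applies.

The functions $\log(x'/x)$ and $x-x'$ are linearly independent on $[1,2]^2$. Hence $\mathbb ES\ge cD'$, and so $S\ge cD_I$ with probability at least $c$.

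We have $\mathbb Ey_l\le C/\lambda$, and each $z_lt_l$ is standard exponential. By Markov's inequality with a large constant, the following hold together with probability at least $c$:
$$S\ge cD_I,\qquad 1-t_N\le C\epsilon,\qquad \sum_lz_lt_l\le CN,\qquad \sum_l|\eta_l|y_l\le\frac{C\sqrt{ND_I}}\lambda.\tag{11}$$
Work on this event. For small $\epsilon$ we have $t_N\ge1/2$ and $r_1\le\lambda$, so every bit has log-odds at most 1. Swapping free pairs changes each $y_l$ by at most $1/\lambda$. The last bound in (11) therefore holds for every $\xi$, with a larger $C$.

In any configuration $\xi$, write the logarithm in the sum in (10) as $(y_i-y_j)\phi_l$, where
$$\phi_l=\int_0^1\frac{ds}{t_l+s(y_i-y_j)}.$$
The denominators lie in $[t_N,1]$. So $|\phi_l-1|\le C\epsilon$ and $|\phi_l-\phi_{l-1}|\le4y_l$. Summation by parts gives
$$\sum_{l=i}^{j-1}(\eta_l-\eta_{l+1})\phi_l=\eta_i\phi_i-\eta_j\phi_{j-1}+\sum_{l=i+1}^{j-1}\eta_l(\phi_l-\phi_{l-1}).$$
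Since $\lambda|y_i-y_j|\le1$, the change (10) differs from $m_p$ by at most
$$C\epsilon(|\eta_i|+|\eta_j|)+C\sqrt{ND_I}/\lambda,$$
whatever the other bits are. The squares of these bounds sum to at most $C\epsilon^2D_I$.

Evaluate each $m_p$ in the orientation $\xi_p=0$. By the Efron–Stein inequality,
$$H_I(\xi)=\sum_p\xi_pm_p+Z(\xi),\qquad \mathrm{Var}_{\nu_I}Z\le C\epsilon^2D_I.$$
The sum $\sum_p(\xi_p-\xi'_p)m_p$ has second moment at least $cS$ and fourth moment at most $CS^2$. By Paley–Zygmund, its absolute value exceeds $c\sqrt{D_I}$ with probability at least $c$. For sufficiently small $\epsilon$, Chebyshev's inequality shows that adding $Z(\xi)-Z(\xi')$ at most halves these two constants. Fix such an $\epsilon$.

**(b), when $N=2$ and $b<2/\epsilon$.** Use the same $\Gamma$. With $x=\lambda y_1$ and $x'=\lambda y_2$, the change (10) is
$$(a_1-a_2)\log\frac{x'}x+(\eta_1-\eta_2)\,\lambda\log\frac{\lambda-x'}{\lambda-x}.$$
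The two functions are bounded and linearly independent on $[1,2]^2$, and $\lambda$ ranges over a compact subset of $[5,\infty)$. So the change is at least $c\sqrt{D_I}$ in absolute value on a subset of measure at least $c$.

The density of $(x,x')$ is bounded below on this square. With conditional probability at least $c$ we also have $z_1\le1$ and $\xi\ne\xi'$. □

### S.3.3. From blocks to the energy

Call an index $i$ *irregular* if $b_{i+1}/b_i\notin[1/R,R]$, or if $b_j/b_i\notin[1/2,2]$ for some $j>i$ with $j-i+1\le\epsilon b_i$.

Every irregular $i$ yields a block of spread $c$ that starts at or after $i$. In the first case this is Lemma 3(a). In the second case take the least such $j$. Either Lemma 3(a) applies to $\{j-1,j\}$, or Lemma 3(b) applies to $\{i,\dots,j\}$. For the latter block,
$$|\theta_j-\theta_i|\ge b_i/2-A\epsilon b_i\ge b_i/4,$$
so $D_I\ge c$.

By Lemma 2, one irregular index gives the lower bound in (iii), and infinitely many give (ii). We may therefore assume there are none from some index $i_1$ onward, with $i_1=1$ when proving (iii).

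Divide the indices from $i_1$ onward into cells $J_m=[i_m,i_{m+1})$ of lengths
$$|J_m|=\max\big(1,\lfloor\epsilon b_{i_m}/(4R)\rfloor\big).$$
Let $I_m=J_m\cup J_{m+1}$ and $B_m=b_{i_m}$. Since $i_m$ is not irregular, $B_{m+1}/B_m\in[1/R,R]$. So either $|I_m|=2$ or $|I_m|\le\epsilon B_m/2$, and in both cases Lemma 3(b) applies. Moreover $b_j\asymp B_m\asymp|J_m|\asymp|J_{m+1}|$ on $I_m$. Write $D_m=D_{I_m}$.

With averages taken over $I_m$, define the affine function
$$\ell_m(x)=\bar\theta+\sum_{l<i_m}\sigma_l+(x-i_m+1)\bar\sigma.$$
For $j\in I_m$ we have $b_j-\ell_m(j)=\theta_j-\bar\theta+\sum_{l=i_m}^j(\sigma_l-\bar\sigma)$. Cauchy–Schwarz gives
$$\sum_{j\in I_m}\Big[(\sigma_j-\ell_m')^2+\Big(1-\frac{\ell_m(j)}{b_j}\Big)^2\Big]\le CD_m.\tag{12}$$
Averaging (12) for $m$ and $m+1$ over their common cell $J_{m+1}$ shows that
$$(\ell_{m+1}'-\ell_m')^2+\frac{(\ell_{m+1}-\ell_m)^2}{B_m^2}\le\frac{C(D_m+D_{m+1})}{B_m}\tag{13}$$
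at some point of that cell. The difference is affine, so (13) holds on all of $[i_{m+1},i_{m+2}]$.

Fix a smooth function $\varphi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Set $\beta=\ell_1$ to the left of $i_2$, and on $[i_{m+1},i_{m+2}]$ set
$$\beta(x)=\ell_m(x)+\varphi\Big(\frac{x-i_{m+1}}{|J_{m+1}|}\Big)\big(\ell_{m+1}(x)-\ell_m(x)\big).$$
Then $\beta$ is smooth. On this interval,
$$(\beta'-\ell_m')^2+(\beta-\ell_m)^2/B_m^2+B_m^2(\beta'')^2$$
also satisfies the bound in (13).

The differences $\nabla\beta_j$ and $\nabla^2\beta_j$ are averages of $\beta'$ and $\beta''$ within $[j-1,j+1]$. Summing over cells and using (12) and (13), the terms of $F(\beta)$ with $j\ge i_1$ total at most $C\sum_mD_m$.

Consequently $\mathcal E=\infty$ implies $\sum_mD_m=\infty$. If $i_1=1$, then $\mathcal E\le C\sum_mD_m$. The blocks $I_m$ with $m$ of a given parity are disjoint, and one parity carries at least half of the sum. Lemma 2 now proves both claims. □

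## S.4. Proofs of Theorems 3 and 4 and Corollary 1

**Counting clusters.** Let $N_k$ be the item that opens cluster $k$. Given the weights, $N_{k+1}-N_k$ is geometric with mean $1/T_k$. By Borel–Cantelli, eventually $k^{-2}\le T_k(N_{k+1}-N_k)\le k^2$. Hence
$$\log N_{k+1}=-\log T_k+O(\log k)\quad\text{a.s.}$$
The independent variables $-\log(1-v_j)$ have means $\psi(a_j+b_j)-\psi(b_j)\asymp1/b_j$ and variances at most $C/b_j$. If $b_j=o(j^{3/4})$, Kolmogorov's strong law gives
$$\log N_{k+1}=(1+o(1))\sum_{j\le k}\big[\psi(a_j+b_j)-\psi(b_j)\big]\quad\text{a.s.}\tag{14}$$

**Proof of Theorem 3.** We have $0<\nabla b_j\le1/2$, so Theorem 2 applies with $A=\max(2,1/\theta)$. Differentiating the formula for $b_j$ twice gives
$$\sum_jb_j^2(\nabla^2b_j)^2\le\frac{4\theta^4}{M^4}\sum_{j\ge0}(1+j/M)^{-4/p}\le C_{p,\theta}M^{-3},$$
because $p<4$. In particular $\mathcal E<\infty$, so $P$ and $P^\circ$ are equivalent.

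Since $a_j\to1$ and $b_j\to\infty$, the sum in (14) is asymptotic to $\sum_{j\le k}1/b_j$, and hence to $(p/\theta)M^{1-1/p}k^{1/p}$. Inverting gives the stated limit.

A Gibbs-type partition is a mixture of laws under which $K_n$ is bounded, of order $\log n$, or of order $n^\sigma$ with $0<\sigma\le1$ (Gnedin & Pitman, 2006). Singularity follows. □

**Proof of Theorem 4.** Theorem 1(ii) gives $\mathcal E<\infty$. Take $\beta$ and $P_*$ from §S.2. Then $\beta_j/b_j\to1$ and, in the notation of Lemma 1, $W_i\to0$.

Suppose no index satisfies the hypothesis of Lemma 1(b). Then $(\kappa_i)_+^3\beta_i\le12W_i$ for all $i$, and convexity gives
$$\beta_i^{4/3}-\beta_{i-1}^{4/3}\le\tfrac43\beta_i^{1/3}(\kappa_i)_+\to0.$$
So $b_j=o(j^{3/4})$. By (14), $k^{-1/4}\log N_k\to\infty$, which means $K_n=o(\log^4n)$.

Otherwise Lemma 1(b) shows that $\beta_j/j$ is bounded away from zero. Thus $\sum_jj^2(\kappa_{j+1}-\kappa_j)^2<\infty$, and $\kappa_j$ converges to some $\sigma\in(0,1-1/(2A)]$. Hardy's inequality and its dual give
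$$\sum_j\Big(\frac{\beta_j-\beta_0-j\sigma}j\Big)^2\le4\sum_j(\kappa_j-\sigma)^2\le16\sum_jj^2(\kappa_{j+1}-\kappa_j)^2<\infty.$$
By (9) and Kakutani's theorem, $P_*$ is equivalent to the PYP with parameters $(\sigma,\beta_0)$. The same then holds for $P$, and $b_j/j\to\sigma$. □

**Proof of Corollary 1.** The bound $\mathrm{TV}(P,\pi P)\le2d$ follows from $\pi P^\circ=P^\circ$.

For the other direction, average $\pi P$ over all permutations of the first $n$ items. The first $m$ items then form a sample without replacement from these $n$. The cluster proportions converge to $(\rho_j)$, which sums to one. The averages therefore converge to $P^\circ$ on every finite marginal, and $d\le\sup_\pi\mathrm{TV}(P,\pi P)$.

Finally, the two joint laws of partition and data are at distance $d$, and their data marginals are at distance at most $d$. By the triangle inequality, the expected distance between the posteriors is at most $2d$ under either model. □
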